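# The Threshold for Adding a Language in Parallel Learning, and the Hinrichs–Wechsung Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract**

An $(m,n)$-learner reads texts for $n$ distinct languages and has to identify at least $m$ of them. Jain and Kinber asked whether automatic $(m,n)$-learnability implies automatic $(m+1,n+1)$-learnability. We show that, for arbitrary classes of languages, the answer depends on a threshold exponential in the number $d=n-m$ of errors. The implication fails for $m<2^d$ and holds for $m\ge C\cdot 2^d$, where $C$ is an absolute constant. For learners that sort languages into two categories, we show that the threshold is exactly $2^d$ for all sufficiently large $d$. This proves, for all but finitely many $d$, a conjecture of Hinrichs and Wechsung on frequency computation, previously known for $d\le 3$. The underlying theorem says that, for large $d$, a set of binary words lies in a Hamming ball of radius $d$ whenever each of its projections to at most $2^d+d$ positions does.

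Keywords: Inductive Inference, Parallel Learning, Frequency Computation, Hamming Balls.

## 1. Introduction

In this paper, we study when a machine that handles $n$ inputs in parallel can take on one more input without making one more error. The idea of solving $n$ instances of a problem, with at least $m$ correct answers, is due to Rose [Ros60] and Trakhtenbrot [Tra64]. It was applied to learning recursive functions in [KSVW95]. Jain and Kinber [JK16] applied it to languages recognized by finite automata, in two settings originating in [Gol67]:

a) finite learning, where the first conjectures of the learner are final;

b) learning in the limit, where the conjectures have to converge.

For algorithmic learners and large automatic families, they found that only the number $d=n-m$ of errors matters. For learners that are themselves finite automata [JLS12], they left open, in both settings, whether $(m,n)$-learnability implies $(m+1,n+1)$-learnability. We consider this question for all classes of languages, keeping the learners and their hypothesis spaces automatic.

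A small example shows what can go wrong. Suppose that each of three texts leaves two candidate languages, and that either all the first candidates or all the second candidates are correct. Given two of the texts, a learner can choose the first candidate for one and the second for the other, and so make just one error. Given all three, it cannot avoid the risk of two errors. The obstacle is the set $\{000,111\}$. It lies in no Hamming ball of radius 1, but it does after any one position is deleted. We call such sets *critical*, and show that they are the only obstacles. The question thus becomes how long the words in a critical set can be.

For binary words, this question has a history in frequency computation. Combinatorial conditions of this kind go back to Degtev's admissible sets [Deg81]. Kummer and Stephan [KS96] used them, together with finite games, to study inclusions for parallel learning of functions. Hinrichs and Wechsung [HW97] proved that the polynomial-time frequency classes $(m,m+d)\mathrm P$ and $(m+1,m+d+1)\mathrm P$ differ for $m<2^d$ and coincide for large enough $m$. The *Hinrichs–Wechsung conjecture* states that they coincide for all $m\ge2^d$. It is easy for $d\le2$, and Hertrampf and Minnameier [HM10] proved it for $d=3$ with the help of a computer search. The best general bound that we know is $O(d\,2^d)$, which follows from the Helly theorem for Hamming balls of Alon, Jin and Sudakov [AJS24].

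Our main result, Theorem 12, proves the conjecture for every sufficiently large $d$.

The paper is organized as follows. Sections 2 and 3 contain the tools and the learning models. In Section 4 we reduce the question of Jain and Kinber to the existence of critical sets, and show that, over any alphabet, their length is $O(2^d)$. This determines the threshold for identification up to a constant factor. Our counterexamples are subclasses of automatic families. We make no claim about the case where $m$ is small and the class is required to be an automatic family itself. In Section 5 we prove the exact bound for binary words, and apply it to classification and to frequency computation.

## 2. Preliminaries

We write $[N]$ for $\{1,\dots,N\}$, $|X|$ for the cardinality of $X$, and $\Delta$ for symmetric difference. Logarithms have base 2. For words $v,w$ of equal length, $\operatorname{dist}(v,w)$ is the number of positions in which they differ.

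**Definition 1.** Suppose $\Gamma$ is a finite alphabet and $V\subseteq\Gamma^N$.

(a) $V$ has *radius at most $d$* if some word, called a *center*, is within distance $d$ of all members of $V$.

(b) $V$ is a *$d$-critical set of length $N$* if it does not have radius at most $d$, but, for each $i\in[N]$, deleting position $i$ from all its words gives a set of radius at most $d$.

The convolution $conv(x_1,\dots,x_r)$ is the string obtained by writing $x_1,\dots,x_r$ on parallel tracks and padding the shorter ones. A relation is *automatic* if the convolutions of its tuples form a regular language. A function is automatic if its graph is. By the pumping lemma, the output of an automatic function is longer than its longest input by at most a constant. An *automatic family* $(H_\beta)_{\beta\in J}$ has a regular index set $J$ and an automatic membership relation. Relations that are first-order definable from automatic relations are automatic [KN95, BG00], and we use this fact freely.

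We need three known results.

**Lemma 2.** [AJS24, Theorem 1.5] *Suppose $t\ge0$, and $a_1,\dots,a_r,b_1,\dots,b_r$ are words of equal length over any alphabet. If $\operatorname{dist}(a_i,b_i)>t$ for all $i$, and $\operatorname{dist}(a_i,b_j)\le t$ for all $i\ne j$, then $r\le2^{t+1}$.*

**Lemma 3.** [Har64] *A nonempty set $X$ of vertices of the $k$-dimensional cube spans at most $\frac12|X|\log|X|$ edges. Equivalently, at least $|X|\log(2^k/|X|)$ edges leave $X$.*

**Lemma 4.** [ER60] *Among more than $h!(r-1)^h$ distinct sets of size $h$, there are $r$ sets whose pairwise intersections are all equal.*

## 3. Learning and Classifying in Parallel

A *text* for a language is an infinite sequence that lists all its strings and no others, possibly with repetitions and pause symbols $\#$.

**Definition 5.** (Based on [JLS12, JK16]) Suppose $0<m\le n$, and $(H_\beta)_{\beta\in J}$ is an automatic family, called the hypothesis space.

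(a) An *automatic learner from $n$ texts* has an initial memory string, initial conjectures, and an automatic update function. This function maps the memory and the next item of each text to a new memory and $n$ conjectures from $J\cup\{?\}$. A conjecture $\beta$ for a text is *correct* if $H_\beta$ is the language of that text. The conjecture $?$ is never correct.

(b) A class $\mathcal L$ is in $(m,n)$-**AutoTxtEx** if, for some hypothesis space, some automatic learner does the following. On any $n$ texts for pairwise distinct members of $\mathcal L$, its tuple of conjectures converges, and at least $m$ entries of the limit are correct.

(c) For $(m,n)$-**AutoTxtFin**, we also require that the first tuple other than $(?,\dots,?)$ lies in $J^n$ and is never changed.

The class $\mathcal L$ need not be an automatic family. We also consider the task of deciding a property of the input languages.

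**Definition 6.** A *labelled class* is a class $\mathcal L$ with a map $\chi:\mathcal L\to\{0,1\}$. Its *$(m,n)$-classifiability*, finite or in the limit, is defined as in Definition 5, except that $J=\{0,1\}$ and the correct conjecture for a text of a language is the label of that language.

## 4. $(m,n)$-AutoTxtFin and $(m,n)$-AutoTxtEx-learnability

The first two theorems show that an input can always be added if and only if there is no critical set of the corresponding length.

**Theorem 7.** *Suppose $0<m\le n$ and $d=n-m$.*

*(a) If there is no $d$-critical set of length $n+1$, then $(m,n)$-**AutoTxtFin** $\subseteq(m+1,n+1)$-**AutoTxtFin** and $(m,n)$-**AutoTxtEx** $\subseteq(m+1,n+1)$-**AutoTxtEx**.*

*(b) If there is no binary $d$-critical set of length $n+1$, then the corresponding inclusions hold for classifiability.*

**Proof.** (a) Run $n+1$ copies of the given learner, where copy $j$ reads all texts except the $j$-th. Replace each conjecture by the length-lexicographically least index of the same language.

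For each text $i$, let $\Gamma_i$ consist of the current conjectures for that text and two extra letters. Let $W\subseteq\prod_i\Gamma_i$ consist of the words which, for every $j$, disagree with copy $j$ on at most $d$ of its texts. Deleting any position from $W$ gives a set of radius at most $d$. As $W$ is not critical, it has a center $c$ for radius $d$. The new learner outputs $c$, using a fixed index in place of any letter that is not an index. The choice of $c$ depends only on which conjectures are equal, so it can be read from a finite table. Hence the new learner is automatic. In the finite case, it outputs $(?,\dots,?)$ until all copies have made their conjectures.

Suppose all copies have converged. Take the tuple of least correct indices. Replace each entry that no copy conjectured for its text by an extra letter different from the corresponding letter of $c$. The resulting word is in $W$, so it agrees with $c$ in at least $m+1$ positions. The output is correct in these positions.

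(b) Define $W\subseteq\{0,1\}^{n+1}$ in the same way, without extra letters. In the limit it contains the tuple of correct labels, so a center of $W$ makes at most $d$ errors. ∎

The converse combines the memory argument of [JLS12] and [JK16, Section 7] with a standard device from frequency computation: later members of the class record the choices made for earlier ones.

**Theorem 8.** *Suppose $0<m\le n$, $d=n-m$, and there is a $d$-critical set $V$ of length $n+1$. Then some class of finite languages, contained in an automatic family, is in $(m,n)$-**AutoTxtFin** but not in $(m+1,n+1)$-**AutoTxtEx**. If $V$ is binary, the same separation holds for classifiability.*

**Proof.** Let $V\subseteq[r]^{n+1}$. At stage $e=0,1,\dots$ we will choose a length $l$, strings $x_{i,\alpha}\in\{0,1\}^l$ for $i\in[n+1]$ and $\alpha\in[r]$, and a word $v_e\in V$. Regarding members of $V$ as letters, define the *tag*
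$$\tau_{e,i}=conv(i,x_{i,1},\dots,x_{i,r},v_0v_1\cdots v_{e-1}),$$
written over an alphabet disjoint from $\{0,1\}$. Let
$$L_{e,i,\alpha}=\{\tau_{e,i}\}\cup\bigl(\{0,1\}^l-\{x_{i,\beta}:\beta\ne\alpha\}\bigr).$$
All these languages belong to one automatic family, indexed by a tag and a letter $\alpha$. The class $\mathcal L$ consists of the languages $L_{e,i,v_e(i)}$. If $r=2$, such a language gets the label $v_e(i)-1$.

The $(m,n)$-learner waits until it has stored a tag from each text. Let $e$ be the largest stage among these tags. For a tag $\tau_{e',i}$ with $e'<e$, it reads $v_{e'}(i)$ from a tag of stage $e$, and so identifies the language. The tags of stage $e$ involve a set of at most $n$ distinct positions $i$. For these the learner uses a fixed center of the projection of $V$ to that set. It is automatic and makes at most $d$ errors.

At stage $e$ we defeat the $e$-th automatic learner $\mathbf M$ from $n+1$ texts, listed together with its hypothesis space (or the $e$-th classifier). Let $\gamma\ge2$ bound the size of its memory alphabet, and choose $h$ with $2^h>\gamma$. We feed $\mathbf M$ in $n+1$ phases of $h$ steps each. In phase $i$, text $i$ lists an $h$-element subset of $\{0,1\}^l$, and the other texts pause.

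As $l$ grows, only $O(\gamma^l)$ memories can occur during these phases, whereas there are $\binom{2^l}{h}$ subsets. Take $l$ large and treat the phases in order. By Lemma 4, in phase $i$ there are $r$ distinct subsets $Y_{i,1},\dots,Y_{i,r}$ that lead to the same memory and have equal pairwise intersections. Choose $x_{i,\alpha}$ in $Y_{i,\alpha}$ and outside the other $r-1$ sets.

After the last phase, let text $i$ list $\tau_{e,i}$ and all strings of $\{0,1\}^l$ other than $x_{i,1},\dots,x_{i,r}$, and then pause forever. If $Y_{i,\alpha}$ was used in phase $i$, this is a text for $L_{e,i,\alpha}$. The limiting behaviour of $\mathbf M$ does not depend on which sets were used.

If $\mathbf M$ does not converge, choose any $v_e$. Otherwise, let $c(i)$ be the letter $\alpha$ for which its $i$-th limiting conjecture is correct, or an arbitrary letter if there is none. Choose $v_e\in V$ with $\operatorname{dist}(v_e,c)>d$. Then $\mathbf M$ makes more than $d$ errors on texts for $n+1$ distinct members of $\mathcal L$. ∎

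The following lower bound is the combinatorial form of the separation in [HW97]. We include a proof.

**Proposition 9.** *For $0<m<2^d$, there is a binary $d$-critical set of length $m+d+1$.*

**Proof.** Color $\{0,1\}^d$ with exactly $m+1$ colors so that words of different parity get different colors. Let $u_x\in\{0,1\}^{m+1}$ be the unit vector of the color of $x$, and let $V=\{xu_x:x\in\{0,1\}^d\}$. Write $\bar x$ for the complement of $x$.

After one of the first $d$ positions is deleted, the zero word is a center. After the position of the color of $x$ is deleted, $\bar x0^m$ is a center. If $\bar xw$ were a center for $V$ itself, comparison with $xu_x$ would give $w=u_x$. But then a neighbour $x'$ of $x$ gives the word $x'u_{x'}$ at distance $d+1$. ∎

We next show that this has the right order of magnitude for every alphabet.

**Theorem 10.** *There is a constant $C$ such that every $d$-critical set has length at most $C\cdot2^d$.*

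**Proof.** Let $V$ be $d$-critical of length $N\ge2^{d+1}$. Rename the letters in each position so that the zero word is in $V$, and let $\operatorname{supp}(w)$ be the set of nonzero positions of $w$.

For each $i$, choose $z_i$ with $z_i(i)=0$ which differs from every $v\in V$ in at most $d$ positions other than $i$. Choose $v_i\in V$ with $\operatorname{dist}(v_i,z_i)>d$. Then $|\operatorname{supp}(z_i)|\le d$ and $|\operatorname{supp}(v_i)|\le2d+1$. Put $Z_i=\operatorname{supp}(z_i)\cup\{i\}$. For $q\in R\subseteq[N]$, the *degree of $q$ in $R$* is the number of $i\in R$ with $q\in Z_i$.

Suppose all degrees in $R$ are at most $\lambda$, where $\lambda\ge1$. Consider the $i\in R$ with $|\operatorname{supp}(v_i)\cap R|=u$ and $|\operatorname{supp}(z_i)\cap R|=w$. Draw an arc from $i$ to $j\ne i$ if $\operatorname{supp}(v_i)$ meets $Z_j\cap R$. All outdegrees are at most $u\lambda$, so there is an independent set containing at least a $1/(2u\lambda+1)$ fraction of these indices.

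For distinct $i,j$ in this independent set, we have $v_i(j)=0$, and so $\operatorname{dist}(v_i,z_j)\le d$. These two words differ in exactly $u+w$ positions of $R$, and therefore in at most $d-u-w$ positions outside $R$. In contrast, $v_i$ and $z_i$ differ in more than $d-u-w$ positions outside $R$. By Lemma 2, and as $u+w\le3d+1$, the independent set has size at most
$$\max\{1,2^{d+1-u-w}\}\le2^{d+1-(u+w)/3}.$$
Summing over $u$ and $w$ gives an absolute constant $A\ge1$ such that, for all $x\ge0$,
$$|\{i\in R:|\operatorname{supp}(z_i)\cap R|\ge x\}|\le A\lambda2^{d-x/3}.$$
In particular, $|R|\le A\lambda2^d$. Moreover, if $|R|\ge2^d$, the average degree in $R$ is at most
$$1+\sum_{x\ge1}\min\{1,A\lambda2^{-x/3}\}\le3\log(A\lambda)+6.$$

Choose a constant $t_*\ge4$ such that $3\log(At^2)+6\le t/2$ for all $t\ge t_*$. Let $t_j=2^{h-j}t_*$ for $0\le j\le h$, where $h$ is such that $t_0\ge d+1$. Put $R_0=[N]$, and let $R_{j+1}$ consist of the elements of degree at most $t_j^2$ in $R_j$.

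We claim that the average degree in $R_j$ is at most $t_j$. This holds for $j=0$. If it holds up to $j$, then Markov's inequality gives
$$|R_{j+1}|\ge N\Bigl(1-\sum_{j'\le j}1/t_{j'}\Bigr)\ge N/2\ge2^d,$$
so the average degree in $R_{j+1}$ is at most $t_j/2$. This proves the claim. Finally, $N/2\le|R_{h+1}|\le At_*^22^d$. ∎

**Corollary 11.** *Suppose $0<m\le n$, and $\mathbf I$ is **AutoTxtFin** or **AutoTxtEx**. The inclusion $(m,n)\text{-}\mathbf I\subseteq(m+1,n+1)\text{-}\mathbf I$ fails if $m<2^{n-m}$, and holds if $m\ge C\cdot2^{n-m}$.*

## 5. $(m,n)$-classifiability

We now show that, for binary words and large $d$, Proposition 9 is optimal.

**Theorem 12.** *There is a $d_0$ such that, for $d\ge d_0$, every binary $d$-critical set has length at most $2^d+d$.*

The plan is as follows. We divide the positions into sets $K$ and $L$. The positions in $L$ give disjoint subcubes, of total mass at least $|L|$, in a cube of mass $2^d$. If $K$ is large, we show that mass at least $(5/4-o(1))|K|$ stays uncovered, so that $|K|+|L|\le2^d$. If $K$ is small, the critical set has a nearly rigid structure, and we count its positions directly.

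The use of disjoint subcubes, and the device of flipping an extreme coordinate in Claim 17, come from the proof of [AJS24, Theorem 3.1]. Passing to a minimal cover is a familiar step in the set-pair method [Tuz85].

Until the end of the proof, $V\subseteq\{0,1\}^N$ is $d$-critical, $N>2^d$, and $d$ is large. The symbols $O$ and $o$ refer to $d\to\infty$ and are uniform in $V$. We identify words with subsets of $[N]$, and write $y+p$ for $y\Delta\{p\}$. Call $v$ *far from* $y$ if $\operatorname{dist}(v,y)>d$. By criticality, for every word $y$ some member of $V$ is far from $y$.

After a translation, assume $\emptyset\in V$. For each $i$, choose $z_i$ with $i\notin z_i$ which differs from every $v\in V$ in at most $d$ positions other than $i$. Thus, for all $v\in V$,
$$\operatorname{dist}(v,z_i)\le d+1,\quad\text{and if $v$ is far from $z_i$, then }i\in v.\tag{1}$$
It follows that $|z_i|\le d$ and $|v\cup z_i|\le2d+1$. Let
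$$K=\bigcup_iz_i,\qquad L=[N]-K,\qquad\kappa=|K|.$$

Choose a minimal $\Lambda\subseteq V$ such that, for every $i\in L$, some member of $\Lambda$ is far from $z_i$. By minimality, each $a\in\Lambda$ has an $i(a)\in L$ such that $a$ is the only member of $\Lambda$ far from $b_a=z_{i(a)}$. Put $s(a)=|a\cap L|\ge1$ and $D_a=(a\Delta b_a)\cap K$. Then $|D_a|=d+1-s(a)\le d$.

Let $\Omega$ be the cube of all subsets of $K$, with the uniform measure $\mu$ of *total mass $2^d$*. The *box* $E_a$ consists of the $y\in\Omega$ that agree with $b_a$ on $D_a$. Equivalently, $\operatorname{dist}(y,a)-\operatorname{dist}(y,b_a)=d+1$. Its mass is $2^{s(a)-1}\ge1$.

By the triangle inequality, if $\operatorname{dist}(y,v)-\operatorname{dist}(y,z)$ and $\operatorname{dist}(y,v')-\operatorname{dist}(y,z')$ both equal $d+1$, then
$$\operatorname{dist}(v,z')+\operatorname{dist}(v',z)\ge2d+2.\tag{2}$$
Hence the boxes are pairwise disjoint. Let $U$ be the set of points in no box. For $i\in L$, let $c(i)\ge1$ be the number of members of $\Lambda$ containing $i$. Since $\sum_as(a)=\sum_ic(i)$,
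$$\mu(U)+\sum_{a\in\Lambda}\bigl(2^{s(a)-1}-s(a)\bigr)+\sum_{i\in L}(c(i)-1)=2^d-|L|<\kappa.\tag{3}$$
All terms on the left are nonnegative.

For $\lambda\ge d^{1/20}$, call a box *$\lambda$-small* if its mass is at most $\lambda$. The other boxes satisfy $s(a)=O(\lambda^{-2/3})(2^{s(a)-1}-s(a))$. By (3), their values $s(a)$ sum to $O(\kappa\lambda^{-2/3})$. Using (3) again, the set $U_\lambda$ of points in no $\lambda$-small box satisfies
$$\mu(U_\lambda)\le(1+o(1))\kappa.\tag{4}$$

The *load* $\ell(q)$ of $q\in[N]$ is the total mass of the boxes $E_a$ with $q\in a\cup b_a$. If $i\in L$ and $\ell(i)>\lambda$, then either $c(i)>\sqrt\lambda$, or $i\in a$ for a box $E_a$ that is not $\sqrt\lambda$-small. Hence, for $\lambda\ge d^{1/10}$,
$$|\{i\in L:\ell(i)>\lambda\}|=O(\kappa\lambda^{-1/3}).\tag{5}$$

To bound loads in $K$, we use isoperimetry. The *type* of $E_a$ at $q\in K$ is the number of sets among $a,b_a$ that contain $q$. For $X\subseteq\Omega$, let $\partial X$ be the number of edges leaving $X$, multiplied by the mass of one point. Lemma 3 gives $\partial X\ge\mu(X)\log(2^d/\mu(X))$ for nonempty $X$.

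**Lemma 13.** *Suppose $\Lambda'\subseteq\Lambda$, $R\subseteq K$, and $|(a\cup b_a)\cap R|\le S$ for all $a\in\Lambda'$. Let $U'$ be the set of points in no box of $\Lambda'$. For $j\in\{1,2\}$, let $X_q^j$ be the union of the boxes of $\Lambda'$ whose type at $q$ is at least $j$. Then*
$$\sum_{q\in R}\partial X_q^j\le4dS\,\mu(U').$$

**Proof.** Call the points outside $U'$ *covered*. We first show that an uncovered point $y$ has at most $2d$ covered neighbours, and at most $2S$ of the form $y+p$ with $p\in R$.

Suppose $y+p\in E_a$ and $y+p'\in E_{a'}$, where $p\ne p'$. Then $p\in D_a$ and $p'\in D_{a'}$. Also $p'\in D_a$ or $p\in D_{a'}$, since otherwise the two boxes would be distinct and would both contain $y+p+p'$. Thus $r$ such directions satisfy $\binom r2\le r(d-1)$, and they satisfy $\binom r2\le r(S-1)$ if they all lie in $R$. This gives both bounds.

For $y\in E_a$, put $\varphi(y)=\operatorname{dist}(y,a)$. If $y\in E_a$ and $y'\in E_{a'}$ are adjacent and $a\ne a'$, then
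$$\varphi(y)\le1+\operatorname{dist}(y',b_{a'})+\operatorname{dist}(b_{a'},a)\le\operatorname{dist}(y',b_{a'})+d+1=\varphi(y').$$
By symmetry, $\varphi(y)=\varphi(y')$. It follows that, if $y$ and $y+q$ are covered and $q\notin y$, then $\varphi(y+q)-\varphi(y)$ equals 1 minus the type at $q$ of the box of either point.

Now suppose $y$ and $y+p$ lie in boxes of different types at $q$. Then $p\ne q$, since otherwise both types would be 1. We claim that $y+q$ or $y+p+q$ is uncovered. Suppose not. One of the two boxes, say the box $E_a$ of $y$, has type other than 1. Then $y+q\in E_a$, while $y+p+q\notin E_a$ because $p\in D_a$. So $\varphi$ is constant on both edges of direction $p$ in this square. Its increments in direction $q$ therefore agree, and so do the two types, a contradiction.

Finally, count the edges $(y,y+p)$ leaving $X_q^j$, over all $q\in R$. Those with $y+p$ uncovered contribute at most $S\cdot2d\,\mu(U')$. Each remaining edge has an endpoint $y'$ such that $y'+q$ is uncovered, and $p\in D_a$ for the box $E_a$ of $y'$. These edges contribute at most $d\cdot2S\,\mu(U')$. ∎

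Apply the lemma with $\Lambda'=\Lambda$, $R=K$ and $S=2d+1$. A set and its complement have the same boundary, so for $j=1,2$ we get
$$\sum_{q\in K}\min\{\mu(X_q^j),\,2^d-\mu(X_q^j)\}=O(d^2\kappa).\tag{6}$$
For this choice of $\Lambda'$, we have $\mu(X_q^1)=\ell(q)$.

Next we develop a way of finding uncovered points. Fix $\lambda$ with $d^{1/10}\le\lambda\le d^{10}$, and a set $R\subseteq K$ of positions of load at most $\lambda$. Put $H=K-R$. A *pair* is an element $\pi=(v,i)$ of $V\times[N]$. For $y\in\Omega$, define
$$P_\pi=(v\Delta z_i)\cap H,\qquad t_\pi=|(v\cup z_i)-H|,\qquad g_\pi=|v\cap z_i\cap R|,$$
$$f_\pi(y)=\operatorname{dist}(y\cap H,v)-\operatorname{dist}(y\cap H,z_i\cap H)+|z_i\cap R|-d.$$
Then $f_\pi(y)=e_\pi-2|(y\Delta z_i)\cap P_\pi|$, where the maximum value $e_\pi$ satisfies
$$\begin{aligned}e_\pi&=\operatorname{dist}(v,z_i\cap H)+|z_i\cap R|-d\\&=\operatorname{dist}(v,z_i)+2g_\pi-d\;=\;|P_\pi|+t_\pi+g_\pi-d.\end{aligned}\tag{7}$$
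We identify a box $E_a$ with the pair $(a,i(a))$. The function of this pair is at least 1 on $E_a$.

Say that $(v,i)$ *points to* $(v',i')$ if $e_{(v,i')}>0$. By (7), this requires that $v$ meets $z_{i'}\cap R$ or is far from $z_{i'}$. Two pairs are *independent* if neither points to the other. For independent pairs, we have everywhere
$$f_{(v,i)}+f_{(v',i')}=f_{(v,i')}+f_{(v',i)}\le0.\tag{8}$$

A family of pairs $(v,i)$ is *sparse* if:

(i) its positions $i$ are distinct and lie outside $H$;

(ii) each $q\in R$ belongs to $z_i$ for at most $\lambda$ of these positions;

(iii) for each of these positions, the boxes $E_a$ with $a$ far from $z_i$ have total mass at most $\lambda$.

Let $A_\pi=\{y:f_\pi(y)\ge1\}$, and call $\pi$ *rich* if $\mu(A_\pi)\ge\lambda^4$.

**Lemma 14.**

*(a) If $e_\pi\ge1$ and $\pi$ is not rich, then $t_\pi\le4\log\lambda+1$. If $e_\pi\ge3$, then $\mu(A_\pi)\ge d/2$.*

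*(b) A member $\pi$ of a sparse family points to at most $2\lambda t_\pi$ members. The $\lambda$-small boxes not independent of $\pi$ have total mass at most $\lambda(t_\pi+1)$.*

*(c) The sum of $t_\pi$ over the rich members of a sparse family is $O(\kappa/\lambda^2)$.*

**Proof.** Let $\pi=(v,i)$.

(a) Suppose $e_\pi\ge1$, and let $h=\lfloor(e_\pi-1)/2\rfloor$. The set $A_\pi$ consists of the points that disagree with $z_i$ in at most $h$ positions of $P_\pi$. So its mass is at least $2^{\min\{d,\,d-|P_\pi|+h\}}$. By (1) and (7), $e_\pi\le2g_\pi+1$, and hence
$$d-|P_\pi|+h=t_\pi+g_\pi-e_\pi+h\ge t_\pi-1.$$
Thus $\mu(A_\pi)\ge2^{\min\{d,\,t_\pi-1\}}$, which gives the first assertion. If $e_\pi\ge3$, then $\mu(A_\pi)\ge(|P_\pi|+1)2^{d-|P_\pi|}\ge d/2$, because $|P_\pi|\le d+1$.

(b) By (ii), $v$ meets $z_{i'}\cap R$ for at most $\lambda t_\pi$ members $(v',i')$. If $v$ is far from $z_{i'}$, then $i'\in v-H$, which accounts for at most $t_\pi$ further members.

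A box $E_a$ not independent of $\pi$ falls into one of three cases: $a\cup b_a$ meets $(v\cup z_i)\cap R$; or $i(a)\in v\cap L$; or $a$ is far from $z_i$. The $\lambda$-small boxes in these cases have total mass at most $\lambda|(v\cup z_i)\cap R|$, $\lambda|v\cap L|$ and $\lambda$, respectively.

(c) Consider the rich members with $t_\pi=t$. Since $t\le2d+1$, the proof of (a) gives
$$\mu(A_\pi)\ge M_t=\max\{\lambda^4,2^{(t-1)/2}\}.$$
For large $d$, we have $M_t\ge2\lambda(t+1)$. So (b) and (8) give $\mu(A_\pi\cap U_\lambda)\ge M_t/2$. By (b), some subfamily containing at least a $1/(4\lambda t+1)$ fraction of these members is pairwise independent. Its sets $A_\pi$ are disjoint by (8). By (4), the required sum is therefore
$$O\Bigl(\kappa\sum_{t\ge1}\lambda t^2/M_t\Bigr)=O(\kappa\lambda^{-3}\log^3\lambda)=O(\kappa/\lambda^2).\qquad∎$$

The next lemma is the main step.

**Lemma 15.** $\kappa\le d^4$.

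**Proof.** Suppose $\kappa>d^4$. Choose $I\subseteq[N]$ with $|I|\le\kappa$ and $\bigcup_{i\in I}z_i=K$. Let $\nu(q)$ be the number of $i\in I$ with $q\in z_i$, so that $\sum_q\nu(q)\le d\kappa$. Call $q\in[N]$ *$\lambda$-light* if $\ell(q)\le\lambda$ and $\nu(q)\le\lambda$.

We use Lemma 14 with $\lambda_1=d^{10}$ and then with $\lambda_2=d^{1/10}$. For $\lambda=\lambda_j$, we take as $R$ the set $R_j$ of $\lambda_j$-light positions of $K$. With each light $i\in I$ we associate a pair $(v,i)$, where $v\in V$ is at maximum distance from $z_i\cap H$. These pairs form a sparse family; condition (iii) follows from (1) and $\ell(i)\le\lambda$. Since $v$ is far from $z_i\cap H$, (7) gives
$$e_{(v,i)}\ge1+|z_i\cap R|.\tag{9}$$

*First let $\lambda=\lambda_1$*, and put $S=40\log d+1$. The loads sum to at most $(2d+1)2^d$, so only $O(d)$ positions have load above $2^{d-1}$. Together with (5), (6), the bound on $\sum_q\nu(q)$ and $\kappa>d^4$, this shows that only $O(\kappa/d^3)$ positions are not $\lambda_1$-light.

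Let $I_1$ consist of the light $i\in I$ whose pair is not rich. By Lemma 14, $|z_i\cap R_1|\le S$ for $i\in I_1$, and
$$\sum_{i\in I-I_1}|z_i\cap R_1|\le d\cdot O(\kappa/d^3)+O(\kappa/\lambda_1^2)=o(\kappa).\tag{10}$$
Hence $\sum_{q\in R_1}\nu(q)=O(\kappa\log d)$.

The $\lambda_1$-small boxes also form a sparse family, and no other box contributes to a load in $R_1$. By Lemma 14(c), the rich ones have total mass $o(\kappa)$ and contribute $o(\kappa)$ to $\sum_{q\in R_1}\ell(q)$. Apply Lemma 13 to the remaining small boxes. Here $\mu(U')\le2\kappa$, and the bound $S$ holds by Lemma 14(a). For $q\in R_1$ we have $\mu(X_q^1)\le d^{10}$, so $\partial X_q^1\ge\mu(X_q^1)\,d/2$. It follows that $\sum_{q\in R_1}\ell(q)=O(\kappa\log d)$.

*From now on let $\lambda=\lambda_2$.* By the two sums just estimated and by (5), only $O(\kappa d^{-1/30})$ positions are not $\lambda_2$-light. Let $I_2$ consist of the light $i\in I$ whose new pair is not rich. An element of $I-I_2$ lies outside $I_1$, or lies in $I_1$ and is not light, or has a rich pair. So (10) and Lemma 14(c) give
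$$\sum_{i\in I-I_2}|z_i\cap R_2|\le o(\kappa)+S\cdot O(\kappa d^{-1/30})+O(\kappa/\lambda^2)=o(\kappa).$$
Therefore the set $Q=R_2\cap\bigcup_{i\in I_2}z_i$ has $(1-o(1))\kappa$ elements.

For each $q\in Q$, choose $i\in I_2$ with $q\in z_i$. Let $\pi_q=(v_q,i)$ be its pair, and let $w_q=z_i\cap H$. Write $P_q,t_q,f_q$ for the data of this pair. As $\lambda^4<d/2$, Lemma 14(a) gives $e_{\pi_q}\le2$. By (7) and (9), we conclude that
$$e_{\pi_q}=2,\qquad z_i=w_q\cup\{q\},\qquad\max_{v\in V}\operatorname{dist}(v,w_q)=\operatorname{dist}(v_q,w_q)=d+1.\tag{11}$$
In particular, different $q$ have different pairs. Every $v\in V$ far from $w_q$ contains $q$, since otherwise $\operatorname{dist}(v,z_i)=d+2$. Thus $t_q=|v_q-H|$ and $|P_q|=d+1-t_q$.

The set $G_q=A_{\pi_q}$ is the subcube of points agreeing with $w_q$ on $P_q$. Its mass is $2^{t_q-1}<\lambda^4$. Hence $t_q\le\log d$ and $|P_q|\ge d/2$. Put $G=\bigcup_{q\in Q}G_q$.

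**Claim 16.** $|Q|\le\frac45\bigl(\mu(G)+\mu(G\cap U)\bigr)$.

Give each point the weight $\sum2^{1-t_q}$, where the sum is over the $G_q$ containing it. The integral of this weight is $|Q|$. Each $G_q$ is a union of fibers $F_x=\{y\in\Omega:y\cap H=x\}$. So it suffices to show that the weight on a fiber $F_x\subseteq G$ is at most $\frac45(1+\theta)$, where $\theta$ is the fraction of $F_x$ lying in $U$.

Let $Q_x=\{q:F_x\subseteq G_q\}$ and $r=|Q_x|$. For $q\in Q_x$, we have $\operatorname{dist}(x,v_q)-\operatorname{dist}(x,w_q)=d+1$. By (2) and (11), $v_q$ is far from $w_{q'}$ for all $q,q'\in Q_x$. Hence $Q_x\subseteq v_q$ and $t_q\ge r$ for all $q\in Q_x$.

If all these $t_q$ exceed $r$, the weight is at most $r2^{-r}\le1/2$. Otherwise, $v_q-H=Q_x$ for some $q\in Q_x$, and in particular $v_q\cap L=\emptyset$. Any $y\in F_x$ disjoint from $Q_x$ then satisfies $\operatorname{dist}(y,v_q)-\operatorname{dist}(y,w_q)=d+1$. Such a point lies in no box $E_a$: by (1) and (11), $\operatorname{dist}(v_q,b_a)+\operatorname{dist}(a,w_q)\le2d+1$, which would contradict (2). Thus $\theta\ge2^{-r}$. The weight is at most $r2^{1-r}$, and $r2^{1-r}\le\frac45(1+2^{-r})$ for all $r\ge1$. This proves the claim.

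**Claim 17.** $\mu(U_\lambda-G)\ge\mu(G)-o(\kappa)$.

Order $H$ uniformly at random. Let $p_q$ be the first element of $P_q$, and let $G_q^*=\{y+p_q:y\in G_q\}$. Then $f_q=0$ on $G_q^*$, so $G_q^*$ misses $G_q$. By (8), it also misses every box independent of $\pi_q$, and every $G_{q'}$ with $\pi_{q'}$ independent of $\pi_q$.

We show that $G_q^*\cap G_{q'}^*=\emptyset$ as well when $\pi_q$ and $\pi_{q'}$ are independent. Suppose $y$ lies in both sets. Then both crossed functions in (8) take the value 0 at $y$, and this is their maximum. So $y$ agrees with $w_{q'}$ on $(v_q\Delta w_{q'})\cap H$, and with $w_q$ on $(v_{q'}\Delta w_q)\cap H$. At position $p_q$, the point $y$ agrees with $v_q$ and differs from $w_q$. Consequently, at this position $w_{q'}$ agrees with $y$, and $v_{q'}$ agrees with $w_q$. This implies $p_q\in P_{q'}$ and $p_q\ne p_{q'}$. Symmetrically, $p_{q'}\in P_q$. Then each of $p_q,p_{q'}$ precedes the other, a contradiction.

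It remains to estimate the overlaps in the dependent cases. Let $E$ be any subcube, with set $D$ of fixed positions, and let $h=|P_q-D|$. With probability $h/|P_q|$, we have $p_q\notin D$, and then $\mu(G_q^*\cap E)\le2^{-h}\mu(E)$. If $p_q\in D$, the intersection is empty unless $p_q$ is the only position that $G_q$ and $E$ fix to different values. Hence the expected mass of $G_q^*\cap E$ is $O(\mu(E)/d)$.

Similarly, if $p_q\ne p_{q'}$, the first element of $P_q\cup P_{q'}$ lies in $P_q-P_{q'}$ or in $P_{q'}-P_q$. With $h=|P_q-P_{q'}|$, the first event has probability at most $h/|P_q|$, and $\mu(G_q^*\cap G_{q'}^*)\le2^{-h}\mu(G_{q'})$. The second event is symmetric. So the expected mass of $G_q^*\cap G_{q'}^*$, counted only when $p_q\ne p_{q'}$, is $O(\lambda^4/d)$.

By Lemma 14(b), there are $O(\kappa\lambda\log d)$ choices of $q,q'$ with dependent pairs. For each $q$, the dependent $\lambda$-small boxes have mass $O(\lambda\log d)$. So all these overlaps together have expected mass $O(\kappa\lambda^5\log d/d)=o(\kappa)$. Fix an order for which their total is $o(\kappa)$.

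Partition $G$ into sets $G_q'\subseteq G_q$, and flip $p_q$ in each $G_q'$. Two flipped parts are disjoint when $p_q=p_{q'}$. By our estimates, the flipped parts therefore cover mass at least $\mu(G)-o(\kappa)$ outside $G$ and outside all $\lambda$-small boxes. This proves the claim.

Since $U\subseteq U_\lambda$, the two claims give
$$\mu(U_\lambda)\ge\mu(G\cap U)+\mu(G)-o(\kappa)\ge(5/4-o(1))\kappa.$$
This contradicts (4). ∎

**Proof of Theorem 12.** Consider the sets $X_q^j$ in (6). For $q\in K$, call the number of $j\in\{1,2\}$ with $\mu(X_q^j)>2^{d-1}$ the *usual type* at $q$. Call a box *usual* if it has the usual type at every $q\in K$. By (3), (6) and Lemma 15, the usual boxes have total mass $2^d-O(d^6)$.

Let $K_0$ be the set of positions of usual type 1, and let $T$ be the set of positions of usual type 2. Put $k=|K_0|$ and $s=d+1-k$. Each usual box has $D_a=K_0$ and $s(a)=s$. If $s\ge3$, each usual box would contribute at least a quarter of its mass to the left side of (3), which is impossible. Thus $s\in\{1,2\}$, and so
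$$k\le d,\qquad s2^k=2^d.\tag{12}$$

Replace each $v\in V$ by $v\Delta T$, and each $z_i$ by $(z_i\Delta T)-\{i\}$. This preserves (1), and all these sets still have size $O(d)$. Write a word as $(x,u)$, where $x$ is its part in $K_0$ and $u$ is the rest. Let $\bar x=K_0-x$. Then
$$(\bar x,u)\text{ is far from }(z,w)\iff|u\Delta w|\ge s+\operatorname{dist}(x,z).\tag{13}$$

A *standard system* is a collection $X$ of subsets of $K_0$, together with pairwise disjoint $s$-element sets $u_x\subseteq[N]-K_0$ for $x\in X$, such that

- $(\bar x,u_x)\in V$, and
- $z_i=(x,\emptyset)$ for some $i\in u_x$.

By (3), at most $2\kappa$ members of $\Lambda$ share a position of $L$ with another member. The remaining usual boxes give a standard system with $2^k-O(d^6)$ elements. Extend it to a maximal standard system $X$, and let $B$ be the set of subsets of $K_0$ outside $X$. Then $|B|=O(d^6)$.

Let $\Xi$ be the set of $x\subseteq K_0$ with at least $k-8$ neighbours in $B$. We have $(k-8)|\Xi|\le k|B|$, so $|\Xi|\le2|B|$. The set $\Xi\cup B$ spans at least $(k-8)|\Xi|/2$ edges. Hence Lemma 3 gives
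$$|\Xi|=O(|B|\log d/d).\tag{14}$$

**Claim 18.** *Let $\rho\ge1$. Suppose that $(\bar x,u)\in V$ with $|u|=s+\rho$, or that $z_i=(x,w)$ with $|w|=\rho$. Then $\rho\le6$ and $x\in\Xi$.*

Consider $x'\in X$ within distance $\rho$ of $x$. In the first case, $(\bar x,u)$ is far from $(x',\emptyset)$ by (13), so $u$ meets $u_{x'}$ by (1). In the second case, either $u_{x'}$ meets $w$, or $(\overline{x'},u_{x'})$ is far from $z_i$ and so $i\in u_{x'}$. The sets $u_{x'}$ are disjoint. So, in both cases, all but at most $\rho+2$ points within distance $\rho$ of $x$ lie in $B$. If $\rho\ge7$, this gives $|B|\ge\binom k7-O(d)$, which is impossible. Thus $\rho\le6$, and at most 8 neighbours of $x$ lie in $X$. This proves the claim.

In particular, $|u|\le8$ for all $(\bar x,u)\in V$. We now count the positions $i$ in
$$Y=[N]-\Bigl(K_0\cup\bigcup_{x\in X}u_x\Bigr).$$
Write $z_i=(z,w)$.

*Case 1: $w\ne\emptyset$.*

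Then $z\in\Xi$ and $|w|\le6$. Fix $z$. For every $w'\subseteq[N]-K_0$, fix a member of $V$ far from $(z,w')$, and let $u(w')$ be its part outside $K_0$. If $w'\subseteq w$, then $u(w')$ meets $(w-w')\cup\{i\}$. Otherwise that member would be far from $z_i$ without containing $i$. So, starting from $w'=\emptyset$ and repeatedly adding a suitable element of $u(w')$, we reach $i$ within 7 steps. Each step offers at most 8 choices. Hence this case covers at most $8^8|\Xi|$ positions.

*Case 2: $w=\emptyset$, and some $(\bar x,u)\in V$ with $x\ne z$ is far from $z_i$.*

Then $|u|>s$ by (13), so $x\in\Xi$. For each such $x$, fix $(\bar x,u^*)\in V$ with $|u^*|$ maximal. This word is also far from $z_i$, so $i\in u^*$. Hence this case covers at most $8|\Xi|$ positions.

*Case 3: neither of the above.*

Then $w=\emptyset$, and some $(\bar z,u)\in V$ is far from $z_i$. By (1), $|u|=s$ and $i\in u$. We have $z\in B$, since otherwise $(\bar z,u_z)$ would be far from $z_i$, giving $i\in u_z$. By the maximality of $X$, the set $u$ meets some $u_x$, so $|u\cap Y|\le s-1$. Every $i'$ with $z_{i'}=(z,\emptyset)$ belongs to $u$, by (1). Hence this case covers at most $(s-1)|B|$ positions.

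By (14), for large $d$ the first two cases together cover at most $|B|$ positions. Thus $|Y|\le s|B|$, and (12) gives
$$N=k+s|X|+|Y|\le k+s(|X|+|B|)=k+s2^k\le d+2^d.\qquad∎$$

We conclude with three consequences.

**Corollary 19.** *Suppose $d\ge d_0$. A set of binary words of equal length has radius at most $d$ iff each of its projections to at most $2^d+d$ positions does. The number $2^d+d$ cannot be lowered.*

**Proof.** If the radius exceeds $d$, choose a minimal set of positions on which the projection has radius above $d$. This projection is critical, so Theorem 12 applies. The converse is immediate. Optimality is Proposition 9 with $m=2^d-1$. ∎

**Corollary 20.** *Suppose $0<m\le n$ and $n-m\ge d_0$. Every $(m,n)$-classifiable labelled class is $(m+1,n+1)$-classifiable iff $m\ge2^{n-m}$. This holds both for finite classification and for classification in the limit.*

**Proof.** Combine Theorems 7(b), 8 and 12 with Proposition 9. ∎

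A set of strings is in $(m,n)\mathrm P$ if a polynomial-time algorithm, given any $n$ distinct strings, answers the $n$ membership questions with at least $m$ answers correct.

**Corollary 21.** *The Hinrichs–Wechsung conjecture holds for all $d\ge d_0$. That is, for $m\ge2^d$,*
$$(m,m+d)\mathrm P=(m+1,m+d+1)\mathrm P.$$

**Proof.** Given $m+d+1$ strings, run the $(m,m+d)$-algorithm on every selection of $m+d$ of them. Let $W$ be the set of binary words that disagree with each run in at most $d$ positions. It contains the vector of correct answers, and deleting any position from it gives a set of radius at most $d$. Its length exceeds $2^d+d$, so by Theorem 12 it has radius at most $d$. Output a center, taken from a finite table. For the reverse inclusion, add one dummy string distinct from the inputs and discard its answer. ∎

## 6. Conclusion

For arbitrary classes of languages, an automatic learner can always take on another language at no cost in errors once the number of correct conjectures is exponential in the number of errors, and exponentially many are necessary. For identification, the threshold is $2^d$ up to a constant factor. For classification and for polynomial-time frequency computation of sets, it is exactly $2^d$ when $d$ is large.

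Two questions remain. We have not computed $d_0$, and our estimates would give a very large value, so the Hinrichs–Wechsung conjecture is not settled here for $4\le d<d_0$. We also do not know whether Theorem 12 holds over every alphabet. By Theorems 7 and 8, this is equivalent to the constant in Corollary 11 being 1 for large $d$.

## References

[AJS24] N. Alon, Z. Jin, and B. Sudakov. The Helly number of Hamming balls and related problems. arXiv:2405.10275, 2024.

[BG00] A. Blumensath and E. Grädel. Automatic structures. In *15th Annual IEEE Symposium on Logic in Computer Science*, pages 51–62, 2000.

[Deg81] A. N. Degtev. On $(m,n)$-computable sets. In *Algebraic Systems*, pages 88–99. Ivanovo State University, 1981. In Russian.

[ER60] P. Erdős and R. Rado. Intersection theorems for systems of sets. *Journal of the London Mathematical Society*, 35:85–90, 1960.

[Gol67] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

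[Har64] L. H. Harper. Optimal assignments of numbers to vertices. *Journal of the Society for Industrial and Applied Mathematics*, 12:131–135, 1964.

[HM10] U. Hertrampf and C. Minnameier. Resource bounded frequency computations with three errors. *Algorithmica*, 56:342–363, 2010.

[HW97] M. Hinrichs and G. Wechsung. Time bounded frequency computations. *Information and Computation*, 139:234–257, 1997.

[JK16] S. Jain and E. Kinber. Parallel learning of automatic classes of languages. *Theoretical Computer Science*, 650:25–44, 2016.

[JLS12] S. Jain, Q. Luo, and F. Stephan. Learnability of automatic classes. *Journal of Computer and System Sciences*, 78:1910–1927, 2012.

[KN95] B. Khoussainov and A. Nerode. Automatic presentations of structures. In *Logic and Computational Complexity*, volume 960 of *Lecture Notes in Computer Science*, pages 367–392. Springer, 1995.

[KS96] M. Kummer and F. Stephan. Inclusion problems in parallel learning and games. *Journal of Computer and System Sciences*, 52:403–420, 1996.

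[KSVW95] E. Kinber, C. Smith, M. Velauthapillai, and R. Wiehagen. On learning multiple concepts in parallel. *Journal of Computer and System Sciences*, 50:41–52, 1995.

[Ros60] G. Rose. An extended notion of computability. In *Abstracts of the International Congress for Logic, Methodology and Philosophy of Science*, page 14, 1960.

[Tra64] B. Trakhtenbrot. On the frequency of computation of functions. *Algebra i Logika*, 2:25–32, 1964.

[Tuz85] Zs. Tuza. Critical hypergraphs and intersecting set-pair systems. *Journal of Combinatorial Theory, Series B*, 39:134–145, 1985.
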